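\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{{\rm i}}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}

\title{Horn's problem for structured matrix polynomials of arbitrary degree and for cycles of indefinite Hermitian pencils}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the eigenvalues and signatures that an $n\times n$ Hermitian or real symmetric matrix polynomial of any degree $k\geq 2$ can have when its leading coefficient $A_k$ is a given positive definite matrix and its trailing coefficient $A_0$ is a given nonsingular matrix. The answer is an explicit recursion on $n$. For each sign pattern it amounts to multiplicative inequalities of Horn type, and these disappear when more than $n$ pairs of eigenvalues are nonreal. The proof turns the spectral decomposition into a cycle of Hermitian pencils. Using Simpson's theory of harmonic bundles, we show that the spectra and signatures of any cycle of nonsingular Hermitian matrices are governed by a semistability condition. This step needs no definiteness. It also gives a less explicit criterion for indefinite nonsingular $A_k$ with $A_k^{-1}A_0$ diagonalizable.
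\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $k\geq2$, $\epsilon_1,\epsilon_2\in\{1,-1\}$ and $\epsilon:=\epsilon_1\epsilon_2$. In the terminology of Zhao, Yuan and Liu \cite{ZYL}, the $n\times n$ matrix polynomial
\begin{equation}\label{eq-P}
P(\lambda)=\sum_{j=0}^k\lambda^jA_j
\end{equation}
is $(\star,\epsilon_1,\epsilon_2)$-structured if $A_j^{\star}=\epsilon_1\epsilon^jA_j$ for all $j$. We treat $\star=H$ with complex coefficients and $\star=T$ with real coefficients. The substitutions in Table \ref{tab1} make all eight classes Hermitian, so from now on $A_j^H=A_j$. The four real classes are then singled out by the extra condition
\begin{equation}\label{eq-real}
\overline{A_j}=\epsilon_1\epsilon^jA_j,\qquad j=0,\ldots,k,
\end{equation}
in which case we say that $P$ is of \emph{real class} $(\epsilon_1,\epsilon_2)$. Whenever (\ref{eq-real}) is imposed we assume $\epsilon^k=1$. Thus real $T$-even and $T$-odd polynomials are considered in even degree only.

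\begin{table}[h]
\footnotesize
\caption{Reduction to Hermitian matrix polynomials}\label{tab1}
\begin{center}
\begin{tabular}{|l|l|l|l|}\hline
$(\epsilon_1,\epsilon_2)$ & complex class & real class & Hermitian polynomial\\ \hline
$(1,1)$ & $H$-Hermitian & $T$-symmetric & $P(\lambda)$\\
$(-1,-1)$ & $H$-skew-Hermitian & $T$-skew-symmetric & $\ii P(\lambda)$\\
$(1,-1)$ & $H$-even & $T$-even & $P(\ii\lambda)$\\
$(-1,1)$ & $H$-odd & $T$-odd & $\ii P(\ii\lambda)$\\ \hline
\end{tabular}
\end{center}
\end{table}

Let $A_k$ be nonsingular and let $(X,J)$ be a standard pair of $P$. The spectral decomposition \cite{GLR,ZYL} provides a unique nonsingular matrix $\Gamma=\Gamma^H$ with
\begin{equation}\label{eq-sd}
J\Gamma=\Gamma J^H,\qquad P(\lambda)^{-1}=X(\lambda I-J)^{-1}\Gamma X^H,
\end{equation}
and it satisfies
\begin{equation}\label{eq-mom}
XJ^r\Gamma X^H=0\quad(r=0,\ldots,k-2),\qquad XJ^{k-1}\Gamma X^H=A_k^{-1}.
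\end{equation}
For a real eigenvalue $\lambda$, let $\sig_P(\lambda)$ be the signature of $\Gamma^{-1}$ on the root subspace of $J$ at $\lambda$. If $\lambda$ is simple with eigenvector $x$, this is the sign characteristic $\sgn(x^HP'(\lambda)x)$.

In a design problem some coefficients are fixed, as the mass and the stiffness of a vibrating system often are. One then needs to know what remains of the spectral decomposition after the eigenvector matrix $X$ has been eliminated.

\begin{problem}\label{prob}
Given nonsingular Hermitian matrices $A_0$ and $A_k$, decide whether there are Hermitian $A_1,\ldots,A_{k-1}$ such that $P$ has a prescribed list of $kn$ nonzero eigenvalues and prescribed signatures at the real ones. In a real class, $A_0$ and $A_k$ satisfy (\ref{eq-real}), and so must the other coefficients.
\end{problem}

Spectral decompositions of quadratic systems were applied to inverse problems by Chu and Xu \cite{CX}, Jia and Wei \cite{JW}, and Lancaster and Zaballa \cite{LZ}. Freitas and Lancaster \cite{FL} studied the best spectral abscissa obtainable by damping when mass and stiffness are fixed. For arbitrary degree, De Ter\'an, Dopico and Van Dooren \cite{DDV} solved the inverse problem with no structure and no prescribed coefficient. For structured polynomials with $k\geq3$, the conditions (\ref{eq-mom}) impose several quadratic matrix equations on $X$ at once, and we know of no published solution of Problem \ref{prob}.

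The model for an answer is Horn's problem on the eigenvalues of a sum of Hermitian matrices, solved by Klyachko \cite{K1} and by Knutson and Tao \cite{KT}; see \cite{Ful}. Its multiplicative version \cite{K2} concerns the pencils formed from three positive definite matrices \cite{Sp}. Foth \cite{Foth} and Paradan \cite{Par} treated sums of pseudo-Hermitian matrices whose eigenvalues are real, with those of positive type separated from those of negative type. Problem \ref{prob} leads to three Hermitian matrices which may all be indefinite, with interlaced signs and nonreal eigenvalues. We obtain the following results.

(i) For any cycle of nonsingular Hermitian matrices, of any inertias, the possible spectra and signatures of the consecutive pencils are characterized by the semistability of a cycle of involutions (Theorem \ref{thm-cycle}).

(ii) If $A_k^{-1}A_0$ is diagonalizable, Problem \ref{prob} is equivalent to such a semistability condition, in each of the classes above. The moduli of the eigenvalues then enter only through their order and through comparisons of products (Theorem \ref{thm-general} and Corollary \ref{cor-general}).

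(iii) If $A_k$ is positive definite, Problem \ref{prob} is solved for all $n$ and $k$ by an explicit recursion (Theorem \ref{thm-main}). The criterion does not involve the arguments of the nonreal eigenvalues, and it is the same for Hermitian and for real symmetric polynomials. For each sign pattern it defines a convex polyhedral cone in the logarithms of the moduli.

The analytic input is Simpson's theory of tame harmonic bundles \cite{Sim}. Baraglia and Schaposnik \cite[Proposition 2]{BS} observed, on compact surfaces, that multiplying the Higgs field by $\ii$ exchanges two kinds of real structure. We use their idea on a punctured sphere and follow the signatures at the punctures. The construction in Section \ref{sec-poly} is a Hermitian block analogue of Levelt's description of hypergeometric monodromy \cite{BH}. The recursion is modelled on Reineke's criterion for quivers \cite{Rei}.

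Throughout, $\ii=\sqrt{-1}$. The signature of a Hermitian form is the number of positive squares minus the number of negative squares. All spectra are counted with algebraic multiplicity.

\section{Cycles of Hermitian pencils}

\subsection{Hermitian cycles and reflection cycles}

A \emph{cycle} is a tuple $G=(G_1,\ldots,G_m)$ of nonsingular $d\times d$ matrices, where $m\geq3$ and indices are read modulo $m$. Put
$$T_i:=G_i^{-1}G_{i+1}.$$
A subspace is \emph{invariant} if all the $T_i$ preserve it.

A \emph{filtration} of $\C^d$ is a decreasing, left continuous family of subspaces $F^w$, $w\in\R$, that goes from $\C^d$ to $0$. Its \emph{weights} are the numbers $w$, each with multiplicity the dimension of $\gr^w:=F^w/F^{w+0}$. Suppose that each $T_i$ preserves a given filtration $F_i$. The \emph{degree} of an invariant subspace $U$ is the sum of all the weights of the $m$ filtrations $U\cap F_i^w$. The system is \emph{semistable} if $\deg\C^d=0$ and $\deg U\leq0$ for all invariant $U$. It is \emph{stable} if in addition $\deg U<0$ for $0\neq U\neq\C^d$. It is \emph{polystable} if the $T_i$ and the $F_i$ split into a direct sum of stable systems.

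\begin{definition}\label{def-cycle}
(1) A \emph{Hermitian cycle} has $G_i^H=G_i$ for all $i$, and all its weights are zero. Its \emph{spectrum at $i$} is that of $T_i$, that is, of the pencil $\lambda G_i-G_{i+1}$. For real $\lambda$, $\sig_i(\lambda)$ is the signature of $G_i$ on the root subspace of $T_i$ at $\lambda$.

(2) A \emph{reflection cycle} has $G_i^2=I$ for all $i$, and all eigenvalues of the $T_i$ have modulus one. It comes with filtrations $F_i$ preserved by $G_i$ and $G_{i+1}$. Its \emph{spectrum at $i$} consists of the numbers $e^w\omega$, where $\omega$ is an eigenvalue of $T_i$ on $\gr_i^w$. The number $\sig_i(\pm e^w)$ is the trace of $G_i$ on the root subspace of $T_i$ at $\pm1$ in $\gr_i^w$.

A cycle of either kind is \emph{semisimple at $i$} if $T_i$ is diagonalizable on every $\gr_i^w$. It is of \emph{class} $\eta\in\{\pm1\}^m$ if $\overline{G_i}=\eta_iG_i$ and $\overline{F_i^w}=F_i^w$ for all $i$ and $w$.
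\end{definition}

\begin{lemma}\label{lem-poly}
A Hermitian cycle, or a semistable reflection cycle, can be replaced by a polystable cycle of the same kind with the same spectra and signatures. The class $\eta$ and semisimplicity at $i$ are kept if present.
\end{lemma}
\begin{proof}
Let $G$ be Hermitian. The algebra generated by the matrices $G_1^{-1}G_i$ is closed under the $G_1$-adjoint, hence so is its radical $\mathfrak r$. If $\mathfrak r=0$, the cycle is polystable. Otherwise let $\mathfrak r^a$ be the last nonzero power and $U=\mathfrak r^a\C^d$. The orthogonal complement $U^{\perp}$ is the same for all $G_i$, and $\mathfrak r^{a+1}=0$ gives $\mathfrak rU=0$ and $U\subset\mathfrak r\C^d\subset U^{\perp}$. Choose a basis adapted to $U\subset U^{\perp}$, real if $G$ has a class. Then
$$G_i=\begin{bmatrix}0&0&C_i\\0&\tilde G_i&*\\C_i^H&*&*\end{bmatrix}.$$
Congruence by $\mbox{diag}(t^{-1}I,I,tI)$ with $t\to0$ removes the starred blocks. The limit is nonsingular, so spectra, signatures and diagonalizability persist. The outer blocks form a completely reducible cycle, because $\mathfrak r$ annihilates $U$ and $\C^d/U^{\perp}$. Induction on $d$ applies to $\tilde G$.

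Now let $G$ be a semistable reflection cycle. Semistable systems form an abelian category of finite length whose simple objects are the stable ones. If $U$ is invariant, then $G_1U=\cdots=G_mU$ is invariant and has the same degree. The same is true of $\overline U$ if $G$ has a class. These operations therefore preserve the socle series, and its associated graded system is the required cycle.
\end{proof}

\subsection{Harmonic metrics}

Fix real numbers $z_1>\cdots>z_m$ and let $\Sigma$ be the Riemann sphere with these points removed. They cut $\R\cup\{\infty\}$ into arcs $e_1,\ldots,e_m$, with $e_i$ to the right and $e_{i+1}$ to the left of $z_i$. A cycle defines a flat bundle $(E,D)$ on $\Sigma$. Take trivial flat bundles on the upper and lower half-planes, with coordinates $v_+$ and $v_-$, and glue them along $e_i$ by $v_-=G_iv_+$. In the upper frame, the counterclockwise monodromy around $z_i$ is $T_i$.

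A Hermitian metric $h$ on a flat bundle determines a splitting $D=\nabla+\theta+\theta^*$, with $\nabla$ unitary and $\theta$ of type $(1,0)$. The metric is \emph{harmonic} if $\nabla^{0,1}\theta=0$. The curvature of $\nabla$ is then $-[\theta,\theta^*]$. Hence
\begin{equation}\label{eq-rot}
D':=\nabla+\ii\theta-\ii\theta^*
\end{equation}
is again flat, with the same harmonic metric. Near $z_i$ put $\zeta=z-z_i$ and $\theta=\Theta\,d\zeta/\zeta$. The metric is \emph{tame} if the eigenvalues of $\Theta$ are bounded near every puncture. In that case let $F_i^w$ consist of the flat sections on the upper half-plane whose norm is $O(|\zeta|^{w/2\pi-\varepsilon})$ for all $\varepsilon>0$. Our weights are $2\pi$ times those of \cite{Sim}.

\begin{lemma}[Simpson {\cite[Theorems 1 and 7 and the Main Theorem]{Sim}}]\label{lem-simpson}
{\rm(1)} For a tame harmonic metric, $\Theta$ is bounded and $[\Theta,\Theta^*]\to0$ as $\zeta\to0$.

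{\rm(2)} Filtrations $F_1,\ldots,F_m$ come from a tame harmonic metric if and only if the system is polystable. If the system is $\bigoplus L_a\otimes\C^{n_a}$, with stable and pairwise nonisomorphic $L_a$, these metrics are $\bigoplus h_a\otimes b_a$, where $h_a$ is fixed and $b_a$ is any inner product. The correspondence is compatible with duals.

{\rm(3)} At a puncture, the growth of $\nabla^{0,1}$-holomorphic sections defines a vector space graded by $a\in[0,1)$, on which the residue of $\theta$ acts. Its root subspace in degree $a$ for the eigenvalue $\tau$ has the same Jordan block sizes as the root subspace of $T_i$ on $\gr_i^w$ for the eigenvalue $\omega$, where
$$w=-4\pi\,{\rm Re}\,\tau,\qquad\omega=\exp(-2\pi\ii a+4\pi\,{\rm Im}\,\tau).$$
\end{lemma}

A \emph{mirror} of a harmonic bundle is a complex linear isometric involution $u$ of $E$ which covers $z\mapsto\bar z$, preserves $\nabla$, and satisfies $u^*\theta=\pm\theta^*$. Here $u^*$ denotes pull-back. The mirror is \emph{even} or \emph{odd} according to the sign. By (\ref{eq-rot}), $u$ is odd for $D$ if and only if it is even for $D'$. On the arcs $e_i$ we regard $u$ and $h$ as matrices in the upper frame.

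\begin{lemma}\label{lem-mirror}
{\rm(1)} The bundle of a polystable Hermitian cycle has a tame harmonic metric with zero weights and an odd mirror such that $G_i=hu$ on $e_i$. The bundle of a polystable reflection cycle has a tame harmonic metric inducing its filtrations and an even mirror such that $G_i=u$ on $e_i$. If the cycle has a class, $h$ can be taken real in the upper frame.

{\rm(2)} Conversely, a tame harmonic bundle with an odd (even) mirror is the bundle of the cycle $G_i=hu$ ($G_i=u$), computed in any flat upper frame. In the odd case $G_i^H=G_i$. In the even case $G_i^2=I$, and $G_i$, $G_{i+1}$ preserve $F_i$.
\end{lemma}
\begin{proof}
(1) For a Hermitian cycle, the expression $v_-^Hv_+$ and its conjugate define a flat Hermitian pairing $\Psi$ of $E_z$ with $E_{\bar z}$, equal to $G_i$ on $e_i$. Given $h$, let $h^{\#}_z$ be the metric dual to $h_{\bar z}$ under $\Psi$. For a reflection cycle, exchanging $v_+$ and $v_-$ defines a flat involution $u$ covering $z\mapsto\bar z$, and we put $h^{\#}=u^*h$.

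Harmonicity and tameness are preserved by duality, by conjugation and by anticonformal maps. So $h\mapsto h^{\#}$ is an involution of the set of metrics in Lemma \ref{lem-simpson}(2). If the cycle has a class, then $h\mapsto\bar h$ in both frames is a second involution, commuting with the first. Restriction to a fibre over a real point identifies this set of metrics with a totally geodesic submanifold of the space of positive definite matrices, and both involutions are isometries. Taking the midpoint of $h$ and $h^{\#}$, and then the midpoint of the result and its conjugate if there is a class, gives a fixed metric.

In the reflection case $u$ now preserves $h$ and $D$, so it is an even mirror. In the Hermitian case define $u$ by $h(uv,v')=\Psi(v,v')$. It is isometric because $h=h^{\#}$, and it is an involution because $\Psi$ is Hermitian. Flatness of $\Psi$ says that $u$ carries $D$ to the adjoint connection $\nabla-\theta-\theta^*$. Thus $u$ is an odd mirror.

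(2) If $u$ is odd, $\Psi=h(u\,\cdot,\cdot)$ is flat, and we use the $\Psi$-dual frame on the lower half-plane. If $u$ is even, we use the image of the upper frame under $u$. The gluing matrices are as stated. Since $\Theta$ is bounded, the growth of a flat section can be measured along either $e_i$ or $e_{i+1}$, where $u$ is an isometry. This gives the last assertion.
\end{proof}

\begin{lemma}\label{lem-sign}
Consider a tame harmonic bundle with an odd mirror such that $D$ has zero weights. Let $G$ be the Hermitian cycle of $D$. Then the cycle $G'$ of $D'$ is a reflection cycle with the same spectra and signatures as $G$, and the two are semisimple at the same indices.
\end{lemma}
\begin{proof}
By Lemma \ref{lem-simpson}(3), the residue eigenvalues $\tau$ are imaginary. Replacing $\tau$ by $\ii\tau$ turns a root subspace of weight $0$ and eigenvalue $\lambda$ into one of weight $\log|\lambda|$ and eigenvalue $\lambda/|\lambda|$, with the same Jordan blocks. Only the signatures remain.

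Let $V_w$ be the sum of the root subspaces of $T_i$ with $|\lambda|=e^w$. Nonreal eigenvalues contribute nothing to signatures. Hence $G_i$ and $G_{i+1}=G_iT_i$ have on $V_w$ the signatures
$$\sig_i(e^w)+\sig_i(-e^w)\qquad\text{and}\qquad\sig_i(e^w)-\sig_i(-e^w).$$
The same two combinations for $G'$ are the traces of $G'_i$ and $G'_{i+1}$ on $\gr_i^w$. We show that the signature of $G_i$ on $V_w$ is the trace of $G'_i$ on $\gr_i^w$. The proof for $G_{i+1}$ is the same on the opposite ray.

Write $\zeta=e^{-t+\ii\phi}$ and $B=-2\pi\ii(\Theta-\Theta^*)$. Then $B$ is selfadjoint, and
\begin{equation}\label{eq-B}
D_{\phi}=\nabla_{\phi}-\frac{B}{2\pi},\qquad D'_t=\nabla_t+\frac{B}{2\pi}.
\end{equation}
On the ray $\phi=0$ the mirror commutes with $\nabla_t$. It also commutes with $B$, since it is odd and reverses $\phi$. Let $E^{\pm}$ be its eigenbundles on this ray.

First consider $D$. Take $t_\nu\to\infty$ and the rectangles $|t-t_\nu|<1$, $-1<\phi<2\pi+1$ in the universal cover. By Lemma \ref{lem-simpson}(1) the curvature of $\nabla$ tends to zero there. In unitary frames that are parallel along segments from $(t_\nu,0)$, the connection matrices therefore tend to zero uniformly, and so does $\bar\partial\Theta$. By the Cauchy--Pompeiu formula, a subsequence of the translates of $\Theta$ converges locally uniformly to a holomorphic function $\Theta_{\infty}$. This function is normal and has constant eigenvalues. So its Frobenius norm is constant, and it is itself constant.

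Along a further subsequence, the unitary matrices that compare the frames at $\phi=0$ and $\phi=2\pi$ converge to a matrix $U$ commuting with $\Theta_{\infty}$ and $\Theta_{\infty}^*$. We may assume that $u(t_\nu,0)$ converges too. By (\ref{eq-B}), the monodromy of $D$ at $(t_\nu,0)$ tends to $Ue^{B_{\infty}}$. Therefore $V_w$ tends to $\ker(B_{\infty}-w)$.

As the sequence was arbitrary, the eigenvalues of $B$ converge along the ray to the numbers $\log|\lambda|$. By continuity, the eigenvalues of $B|_{E^{\pm}}$ converge to two lists $b^{\pm}$. The form $G_i$ is $h(u\,\cdot,\cdot)$, and its limit is nondegenerate on $\ker(B_\infty-w)$. Thus its signature on $V_w$ is the multiplicity of $w$ in $b^+$ minus the multiplicity of $w$ in $b^-$.

Next consider $D'$. Let $w^{\pm}$ be the lists of weights of $F_i$ on the $D'$-flat sections of $E^{\pm}$. Choose independent such sections $s_1,\ldots,s_r$ of $E^+$ with the $r$ largest weights. Let $b$ be the sum of the $r$ largest members of $b^+$. By (\ref{eq-B}), for each $\varepsilon>0$ there is $C>0$ with
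$$|s_1|\cdots|s_r|\geq|s_1\wedge\cdots\wedge s_r|\geq Ce^{-(b+\varepsilon)t/2\pi}.$$
So $w^+$ is weakly majorized by $b^+$, and likewise $w^-$ by $b^-$. But $w^+\cup w^-$ and $b^+\cup b^-$ are both the list of the numbers $\log|\lambda|$. Comparing sums shows that both relations are majorizations, and comparing sums of squares gives $w^{\pm}=b^{\pm}$. The trace of $G'_i$ on $\gr_i^w$ is thus the same difference of multiplicities.
\end{proof}

\begin{theorem}\label{thm-cycle}
Prescribe the spectra and signatures at $1,\ldots,m$, a set of indices at which semisimplicity is required, and optionally a class $\eta$. A Hermitian cycle with these properties exists if and only if a semistable reflection cycle with these properties exists.
\end{theorem}
\begin{proof}
(Necessity) By Lemmas \ref{lem-poly} and \ref{lem-mirror}, we may assume that the Hermitian cycle comes from a tame harmonic bundle with an odd mirror. The cycle of $D'$ is polystable by Lemma \ref{lem-simpson}(2), and Lemma \ref{lem-sign} applies to it.

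(Sufficiency) By the same two lemmas, we may assume that the reflection cycle comes from a tame harmonic bundle with an even mirror. Its residue eigenvalues are real, since the eigenvalues of the $T_i$ have modulus one. Multiply $\theta$ by $-\ii$. The mirror becomes odd and the weights become zero, so Lemma \ref{lem-sign} applies again.

Suppose finally that the given cycle has class $\eta$. Conjugation $c$ in its upper frame is then antiunitary and flat, and $cu=\eta_iuc$ on $e_i$. It commutes with $\nabla$ and with $\theta+\theta^*$. It therefore commutes with $\ii\theta-\ii\theta^*$, which is the Hodge star of $\theta+\theta^*$ up to sign. The new connection thus has a flat upper frame fixed by $c$, and in this frame the new cycle has class $\eta$.
\end{proof}

\begin{remark}
(Recovery of the theorem of Klyachko \cite{K1,K2}) If all $G_i$ are positive definite, each involution in the reflection cycle has trace $d$ and is the identity. Only the filtrations are left, and Theorem \ref{thm-cycle} becomes the semistability criterion for the multiplicative Horn problem.
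\end{remark}

\section{The spectral decomposition with prescribed $A_0$ and $A_k$}\label{sec-poly}

In this section $A_k$ may be indefinite. We assume that $A_k^{-1}A_0$ is diagonalizable, with eigenvalues $\kappa_1,\ldots,\kappa_n$. For real $\kappa$, let $\sig_A(\kappa)$ be the signature of $A_k$ on $\ker(\kappa A_k-A_0)$. These data determine $(A_k,A_0)$ up to simultaneous congruence, and up to real congruence in a real class \cite{LR,Th}.

For $\rho>0$, the change $P(\lambda)\mapsto\rho^kP(\lambda/\rho)$ multiplies the eigenvalues by $\rho$ and the $\kappa_j$ by $\rho^k$. So we may assume that
\begin{equation}\label{eq-norm}
\text{all prescribed eigenvalues and all $\kappa_j$ have modulus greater than $1$.}
\end{equation}
Put $g(\lambda):=\lambda^k+1$. A Hermitian or reflection cycle $(G_1,G_2,G_3)$ of size $kn$ is \emph{adapted} to Problem \ref{prob} if the following hold.
\begin{itemize}
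\item[(A1)] Its spectrum at $1$ is the prescribed list, and $\sig_1(\lambda)$ is $(\sgn\lambda)^k$ times the prescribed signature.
\item[(A2)] It is semisimple at $2$. Its spectrum there consists of $1/\kappa_1,\ldots,1/\kappa_n$ and $(k-1)n$ ones, and $\sig_2(1/\kappa_j)=\sig_A(\kappa_j)$ for real $\kappa_j$.
\item[(A3)] It is semisimple at $3$, and its spectrum there consists of roots of $g$.
\end{itemize}
In a real class we also require the cycle to have class $(\epsilon_2,\epsilon_1,\epsilon_1)$.

\begin{theorem}\label{thm-general}
Suppose that $A_k^{-1}A_0$ is diagonalizable and (\ref{eq-norm}) holds. Then Problem \ref{prob} is solvable if and only if there is an adapted semistable reflection cycle.
\end{theorem}
\begin{proof}
By Theorem \ref{thm-cycle}, it is enough to show that solvability is equivalent to the existence of an adapted Hermitian cycle.

(Necessity) Let $(X,J,\Gamma)$ be as in (\ref{eq-sd}), and define the Hermitian matrices
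$$G_1=(g(J)\Gamma)^{-1},\qquad G_2=G_1J,\qquad G_3=G_2-X^HA_kX.$$
Then $T_1=J$. Condition (A1) holds because $\sgn g(\lambda)=(\sgn\lambda)^k$ for real $|\lambda|>1$. From (\ref{eq-mom}) we get $X(g(\lambda)I-g(J))(\lambda I-J)^{-1}\Gamma X^H=A_k^{-1}$. This gives the first of the following identities, and the second is its inverse:
\begin{align}
g(\lambda)P(\lambda)^{-1}&=A_k^{-1}+X(\lambda G_1-G_2)^{-1}X^H,\label{eq-r1}\\
P(\lambda)/g(\lambda)&=A_k-A_kX(\lambda G_1-G_3)^{-1}X^HA_k.\label{eq-r2}
\end{align}
The left side of (\ref{eq-r2}) has $k$ simple poles with residues of rank $n$. Its McMillan degree is therefore $kn$, and the realization on the right is minimal. Hence $S:=G_1^{-1}G_3$ satisfies $g(S)=0$. So $G_3$ is nonsingular, and (A3) holds for $T_3=S^{-1}$.

The matrix $T_2=I-G_2^{-1}X^HA_kX$ is the identity on $\ker X$. Setting $\lambda=0$ in (\ref{eq-r1}) gives
\begin{equation}\label{eq-T2}
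XT_2=A_0^{-1}A_kX.
\end{equation}
As no $\kappa_j$ equals $1$, $T_2$ is diagonalizable, and $X$ maps its eigenspace at $1/\kappa_j$ bijectively onto $\ker(\kappa_jA_k-A_0)$. For real $\kappa_j$, the forms $(1-1/\kappa_j)G_2$ and $G_2-G_3=X^HA_kX$ agree on this eigenspace, and $1-1/\kappa_j>0$. This proves (A2).

In a real class, Table \ref{tab1} shows that we can take $\overline X=X$ and $\overline J=\epsilon J$. Uniqueness in (\ref{eq-sd}) then gives $\overline\Gamma=\epsilon_2\Gamma$. Since $\epsilon^k=1$, the cycle has class $(\epsilon_2,\epsilon_1,\epsilon_1)$.

(Sufficiency) Take an adapted Hermitian cycle and put $J=T_1$, $S=T_3^{-1}$. The matrix $G_2-G_3=G_2(I-T_2)$ has rank $n$. Write it as $X^H\tilde A_kX$, with $X$ of size $n\times kn$ and $\tilde A_k$ Hermitian and nonsingular. In a real class take $X$ real.

Define $P$ by (\ref{eq-r2}), with $\tilde A_k$ in place of $A_k$. Since $g(S)=0$, it is a Hermitian polynomial of degree $k$ with leading coefficient $\tilde A_k$, and it lies in the required class. Moreover
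$$\det P(\lambda)=\det\tilde A_k\;g(\lambda)^n\,\frac{\det(\lambda I-J)}{\det(\lambda I-S)}.$$
The matrices $J$ and $S$ have no common eigenvalue. Thus $\det(\lambda I-S)=g(\lambda)^n$, and $P$ has the prescribed eigenvalues.

Put $\Gamma=(G_1g(J))^{-1}$. By (\ref{eq-r1}), the function $P(\lambda)^{-1}-X(\lambda I-J)^{-1}\Gamma X^H$ is a polynomial divided by $g$. It has no pole at a root of $g$ and it vanishes at infinity, so it is zero. A realization of $P^{-1}$ of size $kn$ comes from a standard pair \cite[Chapter 2]{GLR}. So (\ref{eq-sd}) holds, and (A1) gives the prescribed signatures. Finally, (\ref{eq-T2}) and the argument following it show that $(\tilde A_k,P(0))$ is congruent to $(A_k,A_0)$. Apply this congruence to $P$.
\end{proof}

\begin{corollary}\label{cor-general}
Consider two instances of Problem \ref{prob} in the same class, with $A_k^{-1}A_0$ diagonalizable in both, and with lists $(\lambda_p,\kappa_j)$ and $(\lambda'_p,\kappa'_j)$. Suppose that corresponding entries have the same arguments and signatures. Suppose also that the $|\lambda'_p|$ are ordered like the $|\lambda_p|$, and the $|\kappa'_j|$ like the $|\kappa_j|$, ties included. Assume that $\prod|\lambda'_p|=\prod|\kappa'_j|$, and that every inequality
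$$\prod_{p\in I}|\lambda_p|\leq\prod_{j\in L}|\kappa_j|,\qquad|I|=k|L|,$$
which holds in the first instance holds in the second. If the first instance is solvable, so is the second. In particular, solvability is unchanged when all moduli are raised to one positive power.
\end{corollary}
\begin{proof}
Scale both instances by so large a $\rho$ that (\ref{eq-norm}) holds and that, in both, $\sum_I\log|\lambda_p|-\sum_L\log|\kappa_j|$ has the sign of $|I|-k|L|$ whenever $|I|\neq k|L|$. Take an adapted semistable reflection cycle for the first instance, and relabel its weights by those of the second. The degree of each invariant subspace is a difference of the form just written, so it remains nonpositive.
\end{proof}

\section{Solvability conditions for positive definite $A_k$}

From now on $A_k>0$. Then $A_k^{-1}A_0$ is diagonalizable, the $\kappa_j$ are real, and $\sig_A(\kappa_j)$ is the multiplicity of $\kappa_j$. We record the problem as a \emph{datum} $\alpha$ of \emph{rank} $n$, which consists of
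\begin{itemize}
\item nonzero real numbers $\lambda_1\geq\cdots\geq\lambda_a$, with signs $s_1,\ldots,s_a\in\{\pm1\}$;
\item nonreal pairs $\mu_q,\bar\mu_q$ for $q=1,\ldots,b$, where $a+2b=kn$;
\item nonzero real numbers $\kappa_1,\ldots,\kappa_n$, with $|\kappa_1|\geq\cdots\geq|\kappa_n|$.
\end{itemize}
The prescribed signature at $\lambda$ is $\sum_{\lambda_p=\lambda}s_p$. A \emph{rearrangement} permutes the signs attached to equal eigenvalues and does not change the problem. If the real eigenvalues are simple, there is nothing to rearrange.

The datum is \emph{admissible} if
\begin{equation}\label{eq-adm}
0\leq s_1+\cdots+s_p\leq n\ \ (1\leq p\leq a),\qquad
\sum_{\lambda_p>0}s_p=\#\{j:\kappa_j<0\},\qquad
\sum_{p=1}^as_p=\begin{cases}0,&k\text{ even},\\n,&k\text{ odd}.\end{cases}
\end{equation}
These are the conditions suggested by counting the negative eigenvalues of $P(t)$ as $t$ decreases along the real line.

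A \emph{part} $\beta$ of $\alpha$ is a selection of indices $p$, $q$, $j$ that forms an admissible datum. We write $r_\beta$ for its rank, and $a_\beta$, $b_\beta$ for its numbers of real eigenvalues and of nonreal pairs. Its \emph{degree} is
$$\deg\beta=\sum_{p\in\beta}\log|\lambda_p|+2\sum_{q\in\beta}\log|\mu_q|-\sum_{j\in\beta}\log|\kappa_j|,$$
and its \emph{slope} is $\deg\beta/r_\beta$. For disjoint parts $\beta$, $\gamma$ and $p\in\beta$, put
$$\nu_\gamma(p)=\sum_{p'\in\gamma,\ p'<p}s_{p'},\qquad
d_\gamma(p)=\begin{cases}r_\gamma-\nu_\gamma(p),&s_p\lambda_p>0,\\ \nu_\gamma(p),&s_p\lambda_p<0,\end{cases}$$
and
\begin{equation}\label{eq-N}
N(\beta,\gamma)=\sum_{p\in\beta}d_\gamma(p)+(b_\beta-r_\beta)r_\gamma+\#\{(j,j'):j\in\beta,\ j'\in\gamma,\ j'<j,\ \kappa_j\kappa_{j'}>0\}.
\end{equation}
A union of disjoint parts is a part, and $N$ is additive in each argument.

\begin{definition}\label{def-obs}
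We proceed by induction on the rank. An \emph{obstruction} of an admissible datum is a partition into $t\geq2$ unobstructed parts $\beta_1,\ldots,\beta_t$ with strictly decreasing slopes and with $N(\beta_i,\beta_l)=0$ for all $i<l$. The datum is \emph{unobstructed} if it has no obstruction. In particular, admissible data of rank one are unobstructed.
\end{definition}

Degrees are unchanged by the scaling that gives (\ref{eq-norm}), so we keep that normalization in the proofs.

\subsection{Palindromic models}

Let $W=\C^n$. On the space $W^{\Z}$ of two-sided sequences define $(Tx)_j=x_{j+1}$, $(Rx)_j=x_{-j}$ and $Xx=x_0$. A \emph{module} is a space with operators $T$ and $R$ such that $R^2=I$ and $RTR=T^{-1}$. For a finite-dimensional submodule $V\subset W^{\Z}$ and $\omega\neq0$, let $\Phi_\omega(V)$ be the kernel of $T-\omega$ on $W^{\Z}/V$. For $\omega=\pm1$ it splits into the eigenspaces $\Phi_\omega^{\pm}(V)$ of $R$.

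\begin{lemma}\label{lem-fibre}
We have $\dim\Phi_\omega(V)=n$. For $\omega=\pm1$, $\dim\Phi^-_\omega(V)$ is the trace of $R$ on the root subspace $V_\omega$ of $T|_V$.
\end{lemma}
\begin{proof}
On $W^{\Z}$ the operator $T-\omega$ is surjective with kernel of dimension $n$, and on $V$ it has index zero. This gives the first claim.

For $\omega=\pm1$ we may work in the space of sequences $\omega^jf(j)$, with $f$ a vector polynomial, modulo $V_\omega$. There $T-\omega$ and $T-T^{-1}$ have the same kernel. Before passing to the quotient, $T-T^{-1}$ maps the odd sequences bijectively onto the even ones. Its kernel on the odd part of the quotient therefore has dimension $\dim V_\omega^{\rm even}-\dim V_\omega^{\rm odd}$.
\end{proof}

Call $V$ \emph{regular} if $x\mapsto(x_0,\ldots,x_{k-1})$ is a bijection from $V$ to $W^k$.

\begin{lemma}\label{lem-reg}
Let $V$ be a regular submodule.

{\rm(1)} $V=\ker Q(T)$ for a unique monic matrix polynomial $Q(z)=\sum_{i=0}^kQ_iz^i$. It satisfies $z^kQ(1/z)=Q_0Q(z)$ and $Q_0^2=I$.

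{\rm(2)} There is a unique operator $S$ on $V$ with $S=T$ on $\ker X$ and $g(S)=0$. The operators $G_1=TR$, $G_2=R$, $G_3=G_1S$ are involutions, with $XG_2=X$ and $XG_3=Q_0X$.

{\rm(3)} If $k$ is even, $\tr G_1=0$ and $\tr G_2=n-\tr Q_0$. If $k$ is odd, $\tr G_1=-\tr Q_0$ and $\tr G_2=n$.
\end{lemma}
\begin{proof}
Expressing $x_k$ by $x_0,\ldots,x_{k-1}$ gives $Q$ with $Q(T)V=0$. Applying $R$ gives the relation $\sum_iQ_{k-i}x_i=0$ on $V$. By regularity it must be $Q_0$ times the original relation, so $Q_{k-i}=Q_0Q_i$. In particular $Q_0^2=I$, and $\ker Q(T)$ has dimension $kn$. This proves (1).

Identify $x\in V$ with the vector polynomial of degree less than $k$
$$\hat x(z)=Q(z)\sum_{j\geq0}x_jz^{-j-1}=-Q(z)\sum_{j<0}x_jz^{-j-1}.$$
Its coefficient at $z^{k-1}$ is $x_0$. The two expansions and (1) give
\begin{equation}\label{eq-hat}
T\hat x=z\hat x-Q(z)x_0,\qquad G_1\hat x=-Q_0z^{k-1}\hat x(1/z).
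\end{equation}
An operator that equals $T$ on $\ker X$ has the form $\hat x\mapsto z\hat x-\tilde Q(z)x_0$ with $\tilde Q$ monic. Applying its $k$th power to constants shows that $g(S)=0$ forces $\tilde Q=gI$. So $S$ is multiplication by $z$ modulo $g$, and this operator does satisfy $g(S)=0$.

By (\ref{eq-hat}), $G_3$ sends $z^iv$ to $-z^{k-2-i}Q_0v$ for $i\leq k-2$, and sends $z^{k-1}v$ to $z^{k-1}Q_0v$. Also $G_2=G_3$ on $\ker X$, and $XG_2=X$. Parts (2) and (3) can be read off from these formulas.
\end{proof}

We attach a simple module to each real eigenvalue and each nonreal pair of $\alpha$. To $\lambda_p$ we attach the one-dimensional module
$$T=\omega_p:=\sgn\lambda_p,\qquad R=\delta_p:=\omega_p^{k+1}s_p.$$
To $\mu_q,\bar\mu_q$ we attach the two-dimensional module on which $T$ has the eigenvalues $\mu_q/|\mu_q|$ and $\bar\mu_q/|\mu_q|$. Group these modules by the eigenvalues of $T$. Order each group by nonincreasing modulus of $\lambda_p$ or $\mu_q$, taking the positive $\lambda_p$ by increasing $p$ and the negative ones by decreasing $p$.

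\begin{definition}
A \emph{model} of $\alpha$ consists of the following.
\begin{itemize}
\item[(M1)] For each group, an increasing chain of submodules of $W^{\Z}$, starting from $0$, whose successive quotients are the modules of the group in their order. The direct sum $V$ of the top terms must be regular.
\item[(M2)] Complete flags of $W^{\pm}:=\ker(Q_0\mp I)$, whose successive quotients are labelled by the indices $j$ with $\pm\kappa_j>0$, in decreasing order of $j$.
\end{itemize}
\end{definition}

For $\epsilon=\pm1$ with $\epsilon^k=1$, put $(cx)_j=\epsilon^j\bar x_j$, so that $cT=\epsilon Tc$ and $cR=Rc$. Every datum is called $1$-\emph{symmetric}. A datum is $(-1)$-\emph{symmetric} if its eigenvalue list is invariant under $\lambda\mapsto-\lambda$ and $s_{a+1-p}=-s_p$ for all $p$. For an $\epsilon$-symmetric datum, $c$ acts on the models, with complex conjugation on the flags. The fixed models are called \emph{real}.

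\begin{lemma}\label{lem-var}
A datum has a model if and only if it is admissible. Its models then form a smooth irreducible variety $\mathcal Y_\alpha$. If $\alpha$ is $\epsilon$-symmetric, the real models are Zariski dense.
\end{lemma}
\begin{proof}
To extend a chain with current top term $U$, one chooses a line in $\Phi_{\omega_p}^{\delta_p}(U)$ for a real eigenvalue. For a nonreal pair, one chooses a line $\ell\subset\Phi_{\mu_q/|\mu_q|}(U)$ and adjoins $\ell\oplus R\ell$. By Lemma \ref{lem-fibre}, the dimensions of these spaces do not depend on earlier choices. So chains exist exactly when the partial sums of the $\delta_p$ in both real groups stay in $[0,n]$, and they then form an iterated projective bundle. Regularity is an open condition.

Let $\nu_{\pm}$ be the sum of the $\delta_p$ with $\pm\lambda_p>0$. Then $\nu_++\nu_-=\tr G_2$ and $\nu_+-\nu_-=\tr G_1$. By Lemma \ref{lem-reg}(3), $\nu_+=\dim W^-$, while $\nu_-=\nu_+$ for even $k$ and $\nu_-=n-\nu_+$ for odd $k$. Together with the bounds on the partial sums, this shows that a datum with a model satisfies (\ref{eq-adm}). It also shows that for admissible $\alpha$ the dimensions in (M2) are automatically right. Hence $\mathcal Y_\alpha$ is a flag bundle over an open subset of the iterated projective bundle.

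To see that $\mathcal Y_\alpha$ is not empty, we split $\alpha$ into $n$ parts of rank one. Put the $i$th sign $+1$ and the $i$th sign $-1$ into the part numbered $i$ modulo $n$. By (\ref{eq-adm}), the $i$th minus sign comes after the $i$th plus sign and before the $(i+n)$th. So the signs in each part alternate, starting with $+1$. The numbers of real eigenvalues in the parts have the parity of $k$, differ by at most $2$, and add up to at most $kn$. Hence each is at most $k$. Fill up the parts with nonreal pairs, and distribute the $\kappa_j$ according to their signs, as the second condition in (\ref{eq-adm}) allows. In rank one, $V$ is the kernel of a scalar polynomial in $T$ of degree $k$, so it is regular. The direct sum of these models is a model of $\alpha$.

Finally, a smooth irreducible variety with a real structure and a real point has Zariski dense real points. If $c$ exchanges two groups, choose one chain freely and transport it by $c$. If $c$ preserves a group, then at each step $c$ or $cR$ is an antilinear involution of the space in which the line is chosen, and we choose a line fixed by it. So real systems of chains exist and are dense, and one of them is regular. For it $Q_0$ is real, and we choose real flags. Thus $\mathcal Y_\alpha$ has a real point.
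\end{proof}

Let $W'\subset W$ be \emph{$Q$-invariant}, that is, invariant under all $Q_i$. Then $V':=V\cap W'^{\,\Z}$ consists of the polynomials $\hat x$ with coefficients in $W'$. Intersecting the chains with $V'$ and the flags with $W'$ gives a model of a part $\beta(W')$. Their images give a model of the complementary part on $W/W'$. We call a model \emph{semistable} if no $\beta(W')$ has larger slope than $\alpha$.

\begin{lemma}\label{lem-equiv}
{\rm(1)} If there is an adapted semistable reflection cycle, then $\deg\alpha=0$ and some rearrangement of $\alpha$ has a semistable model. If the cycle has class $(\epsilon,1,1)$, the rearrangement can be taken $\epsilon$-symmetric.

{\rm(2)} If $\deg\alpha=0$, a semistable model gives an adapted semistable reflection cycle. A real model gives one of class $(\epsilon,1,1)$.
\end{lemma}
\begin{proof}
We begin with (2). Take $G_1,G_2,G_3$ from Lemma \ref{lem-reg}, so that $T_1=T$, $T_2=T^{-1}S$ and $T_3=S^{-1}$. The chains define $F_1$, with weights $\log|\lambda_p|$ and $\log|\mu_q|$. The flags define a filtration of $W$ with weights $-\log|\kappa_j|$. Let $F_2$ be its preimage under $X$, with weight $0$ on $\ker X$. Let $F_3$ have zero weights. The cycle is adapted, and $\deg V'=\deg\beta(W')$ for every $Q$-invariant $W'$.

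Let $U$ be any subspace invariant under $T$ and $S$, and put $W'=XU$. The vectors $XS^i\hat x$, $0\leq i<k$, are the coefficients of $\hat x$. So all elements of $U$ have coefficients in $W'$. Since $(S-T)\hat x=(Q(z)-g(z)I)x_0$ lies in $U$ for $x\in U$, the space $W'$ is $Q$-invariant, and $U\subset V'$. The weights of $F_1$ are positive, and the contribution of $F_2$ depends only on $XU$. Hence $\deg U\leq\deg V'$. Thus, when $\deg\alpha=0$, the cycle is semistable if and only if the model is.

For a real model, the uniqueness of $S$ gives $cS=\epsilon Sc$. In a basis fixed by $c$ the cycle has class $(\epsilon,1,1)$.

For (1), let the cycle act on $V=\C^{kn}$, and put $T=T_1$, $S=T_3^{-1}$. Its total degree is $\deg\alpha$, which is therefore zero. Let $X$ be the projection onto $W:=V/F_2^0$. By (A2), $\dim W=n$, and $T_2=I$ on $\ker X$, so $S=T$ there. Also by (A2), the involution $G_2$ has trace $n$ on $W$, so $XG_2=X$. By (A3), $S^k=-I$. The subspace
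$$\bigcap_{i=0}^{k-1}\ker XS^i=\bigcap_{i=0}^{k-1}\ker XT^i$$
is therefore invariant and contained in $F_2^0$. It would have positive degree if it were nonzero, so it is zero.

Hence $v\mapsto(XT^jv)_{j\in\Z}$ identifies $V$ with a regular submodule, and $G_2$ with $R$. By the uniqueness of $S$, the involutions are those of Lemma \ref{lem-reg}. Refine $F_1$ to a composition series in each group, and refine the filtration induced by $F_2$ on $W^{\pm}$ to complete flags. By (A1) and (A2), this is a model of a rearrangement of $\alpha$. It is semistable by the first part of the proof. If the class is $(-1,1,1)$, conjugation preserves $F_1$ and anticommutes with $T$. We then use it to transport the chain for $T=1$ to the chain for $T=-1$, and the rearrangement is $(-1)$-symmetric.
\end{proof}

\subsection{The main criterion}

\begin{lemma}\label{lem-HN}
For admissible $\alpha$, the semistable models form a Zariski open subset of $\mathcal Y_\alpha$. It is nonempty if and only if $\alpha$ is unobstructed. If $(\beta_1,\ldots,\beta_t)$ is an obstruction, a generic model has a $Q$-invariant subspace $W'$ with $\beta(W')=\beta_1$.
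\end{lemma}
\begin{proof}
For fixed $\dim W'$, invariance is a closed condition and $\deg\beta(W')$ is upper semicontinuous. Since Grassmannians are complete, semistability is open.

The map $W'\mapsto V'$ preserves sums and intersections, so $\deg\beta(W')$ is supermodular. As usual, each model therefore has a unique Harder--Narasimhan flag $0=W_0\subset W_1\subset\cdots\subset W_t=W$. This is a flag of $Q$-invariant subspaces whose quotient models are semistable, with strictly decreasing slopes. We call the resulting partition $\pi=(\beta_1,\ldots,\beta_t)$ the \emph{type} of the model.

Let $\pi$ be any partition into parts, of ranks $r_1,\ldots,r_t$. Fix a flag with $\dim W_l/W_{l-1}=r_l$. We compute the codimension of the set $\mathcal Y_\pi$ of models in which each $W_l$ is $Q$-invariant with $\beta(W_l)=\beta_1\cup\cdots\cup\beta_l$.

Build the chains step by step. At the step belonging to $p\in\beta_i$, with current top term $U$, a line is chosen in $\Phi=\Phi_{\omega_p}^{\delta_p}(U)$. The injections
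$$W_l^{\Z}/(U\cap W_l^{\Z})\longrightarrow W^{\Z}/U$$
give a flag of analogous spaces $\Phi^{(l)}\subset\Phi$. The new composition factor belongs to $W_l$ exactly when the line lies in $\Phi^{(l)}$. So the line must lie in $\Phi^{(i)}$ and not in $\Phi^{(i-1)}$.

Let $\nu$ be the sum of the $\delta_{p'}$ over the earlier members of this group that lie in $\beta_l$. By Lemma \ref{lem-fibre} for $W_l$ and $W_{l-1}$, the dimension of $\Phi^{(l)}/\Phi^{(l-1)}$ is $\nu$ if $\delta_p=-1$, and $r_l-\nu$ if $\delta_p=1$. For $l=i$ it is positive, since $\beta_i$ is admissible. For $l\neq i$, (\ref{eq-adm}) gives $\nu=\nu_{\beta_l}(p)$, except that $\nu=r_l-\nu_{\beta_l}(p)$ when $\lambda_p<0$ and $k$ is odd. In all cases the dimension is $d_{\beta_l}(p)$. So this step has codimension $\sum_{l>i}d_{\beta_l}(p)$. In the same way, a nonreal pair in $\beta_i$ has codimension $\sum_{l>i}r_l$.

At the end $\dim(V\cap W_l^{\Z})=k\dim W_l$. If $V$ is regular, this forces $W_l$ to be $Q$-invariant. In the flags (M2), the step $j\in\beta_i$ has as codimension the number of $j'<j$ in $\beta_{i+1}\cup\cdots\cup\beta_t$ with $\kappa_j\kappa_{j'}>0$. The set $\mathcal Y_\pi$ contains all direct sums of models of the parts. It is thus nonempty and irreducible, of codimension $\sum_{i<l}\bigl(N(\beta_i,\beta_l)+r_ir_l\bigr)$.

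We now use induction on the rank. A partition with $t\geq2$ occurs as a type exactly when its parts are unobstructed and their slopes strictly decrease. For such $\pi$, semistability of the quotients is a nonempty open condition on $\mathcal Y_\pi$. The flags $(W_l)$ form a variety of dimension $\sum_{i<l}r_ir_l$, and the Harder--Narasimhan flag is unique. Hence the models of type $\pi$ form a constructible set of codimension
\begin{equation}\label{eq-codim}
\sum_{i<l}N(\beta_i,\beta_l).
\end{equation}
Applying this to the datum $\beta_i\cup\beta_l$ shows that each term is nonnegative. So $\pi$ is an obstruction exactly when the models of type $\pi$ are dense. There are finitely many types, and $\mathcal Y_\alpha$ is irreducible. Such a $\pi$ therefore exists if and only if the open set of semistable models is empty.
\end{proof}

\begin{theorem}\label{thm-main}
Let $A_k$ be positive definite and let $A_0$ be Hermitian and nonsingular. Let $\alpha$ be a datum whose numbers $\kappa_j$ are the eigenvalues of $A_k^{-1}A_0$.

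{\rm(1)} There is a Hermitian polynomial (\ref{eq-P}) with these two coefficients and with the eigenvalues and signatures of $\alpha$ if and only if
\begin{equation}\label{eq-det}
\prod_{p=1}^a|\lambda_p|\prod_{q=1}^b|\mu_q|^2=\prod_{j=1}^n|\kappa_j|
\end{equation}
and some rearrangement of $\alpha$ is admissible and unobstructed.

{\rm(2)} If $A_0$ and $A_k$ are real, the same condition is necessary and sufficient for a real symmetric solution.

{\rm(3)} If $A_0$ and $A_k$ are real and $k$ is even, a solution of real class $(1,-1)$ exists if and only if the condition holds with a $(-1)$-symmetric rearrangement.
\end{theorem}
\begin{proof}
(Necessity) Theorem \ref{thm-general} gives an adapted semistable reflection cycle. Lemma \ref{lem-equiv}(1) gives (\ref{eq-det}) and a rearrangement with a semistable model, which is $(-1)$-symmetric in case (3). It is admissible by Lemma \ref{lem-var} and unobstructed by Lemma \ref{lem-HN}.

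(Sufficiency) By Lemma \ref{lem-HN}, the semistable models of the rearrangement form a nonempty Zariski open set. In cases (2) and (3), this set contains a real model by Lemma \ref{lem-var}. Lemma \ref{lem-equiv}(2) and Theorem \ref{thm-general} produce the polynomial.
\end{proof}

\subsection{Inequalities and special spectra}

The \emph{pattern} of a datum consists of $k$, $n$, $a$, the signs $s_p$, and the signs of the numbers $\lambda_p$ and $\kappa_j$. Admissibility and $N$ depend only on the pattern.

\begin{corollary}\label{cor-cone}
For each admissible pattern there is a finite set $\mathcal T$ of parts $\beta$, each with $N(\beta,\alpha\setminus\beta)=0$, with the following property. A datum with this pattern which satisfies (\ref{eq-det}) is unobstructed if and only if
\begin{equation}\label{eq-horn}
\prod_{p\in\beta}|\lambda_p|\prod_{q\in\beta}|\mu_q|^2\leq\prod_{j\in\beta}|\kappa_j|\qquad\text{for all }\beta\in\mathcal T.
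\end{equation}
In particular, the logarithms of the moduli of these data form a convex polyhedral cone.
\end{corollary}
\begin{proof}
Definition \ref{def-obs} does not involve the arguments of the $\mu_q$. So we may fix them to be distinct numbers in $(0,\pi)$. Then $\mathcal Y_\alpha$ depends only on the pattern. Let $\mathcal T$ consist of the first parts $\beta_1$ of all obstructions of data with this pattern. By Lemma \ref{lem-HN}, for each $\beta\in\mathcal T$ a generic model has a subspace $W'$ with $\beta(W')=\beta$. If $\alpha$ is unobstructed, a generic model is semistable, and (\ref{eq-horn}) follows. If $\alpha$ has an obstruction, its first part has positive degree and violates (\ref{eq-horn}).
\end{proof}

\begin{example}
Let $k=3$, $n=2$ and $A_3,A_0>0$, so that $\kappa_1\geq\kappa_2>0$. Prescribe one nonreal pair $\mu,\bar\mu$ and real eigenvalues $0>\lambda_1>\lambda_2>\lambda_3>\lambda_4$ with signs $+,-,+,+$. The eigenvalues can be split in two ways:
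$$\{\lambda_3,\mu,\bar\mu\}\cup\{\lambda_1,\lambda_2,\lambda_4\},\qquad\{\lambda_1,\lambda_2,\lambda_3\}\cup\{\lambda_4,\mu,\bar\mu\}.$$
By (\ref{eq-N}), $N(\beta,\gamma)=0$ exactly when $\beta$ is the first set of either splitting together with $\kappa_1$. So a solution exists if and only if
$$\kappa_1\kappa_2=\lambda_1\lambda_2\lambda_3\lambda_4|\mu|^2\qquad\text{and}\qquad\kappa_1\geq|\lambda_3|\max\{\lambda_1\lambda_2,\ |\mu|^2\}.$$
\end{example}

The next two results describe the two extremes. The hypothesis of the first can hold only for $k\geq4$.

\begin{corollary}\label{cor-free}
An admissible datum with $b>n$ nonreal pairs is unobstructed. For such spectra, (\ref{eq-adm}) and (\ref{eq-det}) are the only conditions in Theorem \ref{thm-main}{\rm(1)} and {\rm(2)}. For all $k,n\geq2$ there is an admissible datum with $b=n$ which satisfies (\ref{eq-det}) and has an obstruction.
\end{corollary}
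\begin{proof}
An obstruction gives a partition into two parts $\beta$, $\gamma$ with $N(\beta,\gamma)=0$. Let $x$ and $y$ be the running sums of the signs in $\beta$ and in $\gamma$, and consider
$$x(r_\gamma-y)+(r_\beta-x)y\geq0.$$
This quantity vanishes at both ends of the real line. As we move from either end towards $0$, it changes by $2d_\gamma(p)-r_\gamma$ at each $p\in\beta$, and by at most $r_\beta$ at each $p\in\gamma$. Hence
$$2\sum_{p\in\beta}d_\gamma(p)\geq a_\beta r_\gamma-a_\gamma r_\beta=2b_\gamma r_\beta-2b_\beta r_\gamma.$$
The sum on the left is also nonnegative. So (\ref{eq-N}) gives
$$0=N(\beta,\gamma)\geq\max\{b_\beta r_\gamma,\ b_\gamma r_\beta\}-r_\beta r_\gamma.$$
Thus $b_\beta\leq r_\beta$ and $b_\gamma\leq r_\gamma$, so $b\leq n$.

For the last assertion, take $n$ nonreal pairs and $k-2$ consecutive blocks of $n$ distinct positive eigenvalues, with sign $(-1)^{i-1}$ on the $i$th block. Let $\beta$ consist of the smallest member of each block, the pair $\mu_1,\bar\mu_1$, and $\kappa_1$. Then $N(\beta,\alpha\setminus\beta)=0$. Choose $\kappa_2,\ldots,\kappa_n$ so that $\alpha\setminus\beta$ is a union of rank one parts of degree zero. The direct sum of their models is semistable, so $\alpha\setminus\beta$ is unobstructed. Take $\kappa_1=\kappa_2$ and $|\mu_1|$ large. Multiplying all $\kappa_j$ by one positive number then achieves (\ref{eq-det}) and keeps the obstruction.
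\end{proof}

\begin{corollary}\label{cor-hyp}
Let $A_k>0$. Suppose that the prescribed eigenvalues are real and form $k$ strictly separated blocks $\Lambda_1>\cdots>\Lambda_l>0>\Lambda_{l+1}>\cdots>\Lambda_k$ of $n$ numbers each, where $0\leq l\leq k$, with sign $(-1)^{i-1}$ on $\Lambda_i$. A Hermitian solution exists if and only if $(-1)^lA_0>0$ and there are Hermitian matrices $B_1,\ldots,B_k$ such that $B_i$ has the eigenvalues $\log|\lambda|$, $\lambda\in\Lambda_i$, and $B_1+\cdots+B_k$ has the eigenvalues $\log|\kappa_j|$.
\end{corollary}
\begin{proof}
Admissibility means $(-1)^lA_0>0$. Consider the $n$-dimensional subquotient of a chain that belongs to one block. Each of the involutions $R$ and $TR$ has a single eigenvalue on it, so $T$ acts there as the scalar $\omega=\pm1$. By induction, after $i$ blocks the chain has reached $\ker(T-\omega)^i$. The steps within the $i$th block form a complete flag of $\ker(T-\omega)^i/\ker(T-\omega)^{i-1}\cong W$. Hence $Q(z)=(z-1)^l(z+1)^{k-l}I$, every subspace is $Q$-invariant, and a model is a system of $k+1$ weighted flags of $W$.

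By Klyachko's theorem \cite{K1,Ful}, flags with given weights and total degree zero can be chosen so that every subspace has nonpositive degree if and only if the weights are the spectra of Hermitian matrices with sum zero. Lemma \ref{lem-HN} and Theorem \ref{thm-main} complete the proof.
\end{proof}

\section{Conclusions}

The spectral decomposition converts the problem of assigning a spectrum with fixed $A_0$ and $A_k$ into Horn's problem for three Hermitian pencils. Theorem \ref{thm-cycle} reduces that problem to semistability with no assumption of definiteness. For positive definite $A_k$ and nonsingular $A_0$, Theorem \ref{thm-main} decides solvability in every size and degree. Its conditions range from the classical Horn inequalities for $k$ summands to no inequality at all.

We have prescribed eigenvalues and signatures, but neither Jordan block sizes nor definiteness of $A_1,\ldots,A_{k-1}$. For indefinite $A_k$ we have the criterion of Theorem \ref{thm-general}, but no explicit recursion.

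\end{document}
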